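# The Throughput of Per-Object Backpressure under Changing Content in Named Data Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VIP algorithm for Named Data Networking is throughput optimal in its virtual plane when the set of data objects is fixed. We ask how much of this guarantee survives when new objects keep appearing and each receives $M$ requests, possibly in a burst. We construct a line of $N$ nodes, with symmetric links and no caches, on which the backlog grows linearly at load at most $2^{5-N}$. The growth rate does not vanish as $M\to\infty$. Conversely, on every symmetric network whose caches hold at most $L\ge1$ objects, the unserved fraction of requests is $O(1/M)$ at load $(NL)^{-O(N)}$. We also construct a ring with bounded capacities on which a fifth of all requests go unserved at load $O(1/N)$, and we show that this order is optimal for networks with comparable capacities. Both examples hold for every tie-breaking rule and every bounded cost bias.

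## I. Introduction

Named Data Networking (NDN) forwards requests by content name. The VIP framework of Yeh et al. [1] controls such a network through a virtual plane, which keeps one queue of virtual interest packets (VIPs) for each node and data object. Links apply backpressure [2] to these queues, and caches hold the objects with the longest queues. The central result of [1] is that this algorithm stabilizes every demand in the interior of the stability region.

One stated aim of [1] is to cope with changing content, but its theorems concern a fixed set of objects. In a conventional network the distinction hardly arises, because the commodities of backpressure are destinations, and destinations persist. In NDN the commodities are objects, which are published, attract a burst of requests, and fade [3]. One might expect throughput optimality to survive as long as each object is requested many times. We show that it does not, and we bound what is left from both sides.

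Let each object receive $M$ requests, with $M$ large. The *load* is the long-term demand as a fraction of what the network can carry. The *loss* is the long-term fraction of VIPs that remain unserved. Our results are as follows.

* On a symmetric line without caches, the loss can stay bounded away from zero as $M\to\infty$ at load at most $2^{5-N}$ (Theorem 1). On every symmetric network with caches of at most $L\ge 1$ objects, the loss is $O(1/M)$ at load at most $(48N^4L)^{-N}$ (Theorem 2).
* On a symmetric ring with bounded capacities and no caches, the loss can be at least $1/5$ at load $O(1/N)$ (Theorem 3). On every network with comparable capacities, the loss at load $\rho$ is $O(\rho N)$ for large $M$ (Theorem 4).

These examples use periodic bursts. The ring example also works with independent random bursts, if the ring capacity and the load are raised by a factor $O(\log N)$. All results concern the virtual plane.

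Sections II and III describe the model and the algorithm. Section IV treats general symmetric networks, and Section V treats networks with comparable capacities. The proofs are in the appendices.

For finitely many commodities, backpressure is known to tolerate non-i.i.d. and even adversarial arrivals [4], [5]. The later VIP algorithms in [6]–[8] are also analyzed for a fixed catalog. The closest earlier work concerns MaxWeight scheduling with flows that come and go. Van de Ven, Borst and Shneer [9] show instability caused by time-varying channels, and van de Ven, Borst and Ying [10] show instability caused by interference. Both treat single-hop wireless systems. Our networks have constant, non-interfering links, and we bound the worst-case efficiency from both sides as a function of network size. The multi-hop instability in [11] concerns MaxWeight without queue differentials. The last-packet problem [12] concerns the final few packets of a flow, whereas the backlog here is proportional to $M$ per object.

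We use two known ideas. MaxWeight fluid trajectories do not move apart in Euclidean distance (see [13]), and Lemma 1 is a version of this fact. The profiles in our ring example are the growing sandpiles of [14].

## II. Network Model

Consider a connected network of $N$ nodes in which $(b,a)$ is a link whenever $(a,b)$ is. Link $e$ can carry $c_e>0$ VIPs per slot. The network is *symmetric* if $c_{ab}=c_{ba}$ for all links.

Each node is a *router* or a *host*. Router $a$ has a cache for $L_a\ge0$ objects, and can remove $r_a$ VIPs of each cached object per slot. A host is a leaf attached to a router. It has no cache, generates no requests, and accepts only the VIPs of objects whose source it is. Links between routers accept all objects. This is a special case of the allowed-link sets of [1].

The catalog is countably infinite, and object $k$ has a single source $src(k)$. In slot $t=0,1,\dots$, there are $A_a^k(t)$ new requests for $k$ at router $a\neq src(k)$. Let $K(t)$ be the number of objects requested before slot $t$. We assume:

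1. Every object receives exactly $M$ requests in total.
2. The requests at $a$ for objects with source $s$ have a long-term rate $\lambda_a^s$, and $\lambda=\sum_{a,s}\lambda_a^s$ is positive and finite.
3. $K(t)=\lambda t/M+o(t)$.

The last condition holds, for example, if the requests for each object arrive within a bounded time.

## III. VIP Control with Changing Content

### A. VIP Dynamics

Let $V_a^k(t)$ be the VIP count of object $k$ at node $a$. Counts start at zero, and $V^k_{src(k)}\equiv0$. Let $\nu_e^k(t)\ge0$ be the amount sent over link $e$, where $\sum_k\nu_e^k\le c_e$ and $\sum_b\nu_{ab}^k\le V_a^k$. For $a\ne src(k)$,

$$
V_a^k(t+1)=\Big(V_a^k-\sum_b\nu_{ab}^k+\sum_b\nu_{ba}^k+A_a^k-r_a\mathbf 1[a\text{ caches }k]\Big)^+ ,
$$

where the right side is evaluated at slot $t$.

For $e=(a,b)$ write $\nabla_eV^k=V_a^k-V_b^k$. Let $\theta_e=\max_k(\nabla_eV^k)^+$, where the maximum is over the objects accepted on $e$.

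**Algorithm 1** ([1]). In every slot, do the following.

*Forwarding:* If $\theta_e>0$, give the whole capacity of link $e$ to an object attaining $\theta_e$.

*Caching:* At router $a$, cache the $L_a$ objects with the largest counts.

A node that has enough VIPs sends all that was allocated. Ties, and the division of VIPs among links when there are too few, may be resolved arbitrarily.

Our examples apply to a wider class. A policy is a *$\beta$-backpressure policy* if, for every link and slot,

$$
\sum_k\nu_e^k\,\nabla_eV^k\ \ge\ c_e\theta_e-\beta. \tag{1}
$$

Algorithm 1 satisfies (1) with $\beta$ depending only on the network. Indeed, either the chosen object fills the link, or its count, and hence $\theta_e$, is below $\sum_{e'}c_{e'}$. Adding a bounded bias to the differentials only changes $\beta$. The class therefore includes the stable caching algorithm of [1] and the hop-count bias used in its experiments.

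### B. Load and Loss

Let $\Lambda$ be the set of rates for which there are nonnegative link flows $f_e^s$, on links that accept the objects of source $s$, and cache flows $g_a^s$ with

$$
\lambda_a^s\le\sum_bf_{ab}^s-\sum_bf_{ba}^s+g_a^s\quad(\text{routers }a\neq s),\qquad
\sum_sf_e^s\le c_e,\qquad \sum_sg_a^s\le L_ar_a. \tag{2}
$$

These are the constraints of [1, Theorem 1], summed over objects with a common source. The *load* $\rho$ is the least number such that $(\lambda_a^s)\in\rho\Lambda$. The *backlog* is $Q(t)=\sum_{a,k}V_a^k(t)$, and the *loss* is

$$
\limsup_{t\to\infty}\frac{Q(t)}{\lambda t}.
$$

Algorithm 1 may strand a few VIPs of each object. This gives loss $O(1/M)$, which we count as success. The question is at which loads the loss persists as $M\to\infty$.

## IV. General Symmetric Networks

In a symmetric network every misplaced VIP can return as fast as it left. On a line there is also only one loop-free route. Algorithm 1 can fail even there.

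**Theorem 1** (Instability at Exponentially Small Load). *For every $N\ge4$ there is a symmetric line of $N$ routers without caches that has the following property. For every $\beta$ there are arbitrarily large $M$, and request sequences with periodic arrival times and load at most $2^{5-N}$, under which every $\beta$-backpressure policy satisfies*

$$
\liminf_{t\to\infty}Q(t)/t\ \ge\ 2^{-N-1}.
$$

*The number of requests per slot is bounded by a constant that depends only on $N$. In particular, the loss is bounded away from zero independently of $M$.*

*Proof:* See Appendix B.

To interpret Theorem 1, let the capacities fall steeply away from the source. While a burst waits at one node, it leaks into the next. The leaked VIPs need about as long to return as they took to arrive, and meanwhile they leak one node further. The duration of the burst thus nearly doubles at each hop, until it fills the last link almost permanently.

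If all requests carried the same name, each node would fill to the level of its neighbor and the leak would stop. The algorithm would then be stable on the same request stream [4]. With new names, the leak starts again for each object.

The next result shows that exponential decay is close to the worst possible.

**Theorem 2** (Capacity-Independent Guarantee). *Consider a symmetric network with $L_a\le L$ for all $a$, where $L\ge1$. If $\rho\le(48N^4L)^{-N}$, then the loss of Algorithm 1 is at most $C/M$, where $C$ depends only on the network.*

*Proof:* See Appendix C.

Consider the supremum of the loads at which the loss vanishes as $M\to\infty$ on all symmetric $N$-node networks. For fixed $L$, Theorems 1 and 2 place it between $2^{-O(N\log N)}$ and $2^{5-N}$.

## V. Networks with Comparable Capacities

The line in Theorem 1 has very unequal capacities, and it loses only a tiny share of its total traffic. We now show that a large share can be lost with bounded capacities.

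Let $\mathcal R(n,d)$ be a ring of $n$ routers without caches, joined by symmetric links of capacity $d$. Each router has one host, attached by a symmetric link of capacity 1. Thus $N=2n$.

**Theorem 3** (Constant Loss on a Ring). *There is an absolute constant $C$ such that each of the following holds for infinitely many $n$.*

*(a) There is $d\le C$ such that, for every $\beta$ and arbitrarily large $M$, some request sequence on $\mathcal R(n,d)$ with periodic arrival times has load at most $C/N$ and gives*

$$
\liminf_{t\to\infty}\frac{Q(t)}{\lambda t}\ge\frac15
$$

*under every $\beta$-backpressure policy.*

*(b) The same bound holds for $\mathbb E[Q(t)]$ when the routers generate requests by independent on–off processes, with $d\le C\log N$ and load at most $C(\log N)/N$.*

*In both cases a router receives at most two requests per slot, all for objects of its own host.*

*Proof:* See Appendix D.

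Every request here is one hop from its source, so the ring is not needed at all. Each burst nevertheless spills onto the ring and forms a pile. The source later drains the middle of the pile. The two flanks remain, because newer objects keep the ring full. The constant $C$ in our proof is very large.

For the converse, let $c_{\min}=\min_ec_e$ and $\Delta=\max_a\big(\sum_bc_{ab}+L_ar_a\big)$. We say that capacities are *comparable* when $\Delta/c_{\min}$ is bounded.

**Theorem 4** (Loss at Light Load). *Fix any network, symmetric or not, and a total rate $\lambda$. For all sufficiently large $M$, the loss of Algorithm 1 is at most*

$$
\frac{3584\,\lambda}{c_{\min}}\ \le\ 3584\,\frac{\Delta}{c_{\min}}\,\rho N .
$$

*Proof:* See Appendix E.

Consider the networks in which $\Delta/c_{\min}$ is at most a sufficiently large constant. By Theorems 3(a) and 4, the worst-case load at which a fifth of the requests can be lost has order exactly $1/N$. At this load the total demand of the whole network is of the order of one link's capacity.

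## VI. Conclusion

The throughput optimality of the VIP algorithm does not extend to a changing catalog with bursty demand, however often each object is requested. On symmetric networks, the load at which vanishing loss can be guaranteed is positive but exponentially small in $N$. With comparable capacities, constant loss first becomes possible at load of order $1/N$.

Both examples disappear if VIP counts are kept per source rather than per object. Neither example uses caches. We leave open the factor $\log N$ between the exponents of Theorems 1 and 2.

## Appendix A: Two Drift Lemmas

Throughout the appendices, $\|\cdot\|$ is the Euclidean norm. The letter $B$ denotes constants that may depend on the network and on $\beta$, but not on $M$ or $t$.

In a network without caches, a *reference trajectory* is a family $X_a^k(t)$, together with flows $f_e^k(t)\ge0$ on accepting links, such that $X^k_{src(k)}\equiv0$ and

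$$
X_a^k(t+1)=X_a^k(t)+A_a^k(t)-\sum_bf_{ab}^k(t)+\sum_bf_{ba}^k(t)
$$

at all other nodes. Put

$$
F_e=\sum_kf_e^k,\qquad \theta_e^X=\max_k(\nabla_eX^k)^+,\qquad \mathcal E=\tfrac12\|V-X\|^2 .
$$

The flows may exceed the capacities. We require only that $F_e$ be bounded independently of $M$ and $t$.

**Lemma 1** (Tracking). *Under any $\beta$-backpressure policy,*

$$
\mathcal E(t+1)-\mathcal E(t)\le B+\sum_e\Big[(F_e-c_e)\theta_e+c_e\theta_e^X-\sum_kf_e^k\nabla_eX^k\Big]. \tag{3}
$$

*Proof:* Arrivals cancel in $V-X$, so its increment has bounded norm. Since $V^k-X^k$ vanishes at $src(k)$, the inner product of $V-X$ with its increment is

$$
\sum_{e,k}(f_e^k-\nu_e^k)(\nabla_eV^k-\nabla_eX^k).
$$

Now use (1), together with $\sum_kf_e^k\nabla_eV^k\le F_e\theta_e$ and $\sum_k\nu_e^k\nabla_eX^k\le c_e\theta_e^X$. ∎

**Lemma 2.** *Let some slots, including slot 0, be called quiet, and suppose $\Phi(t)\le C\,K(t)$ in quiet slots. Suppose $\Phi(t+1)-\Phi(t)-\alpha(t)$ is bounded above in all slots and is at most $-\delta$ in the slots that are not quiet. If $\alpha(t)$ has a long-term average $\bar\alpha\le\delta$, then $\Phi(t)\le C\,K(t)+o(t)$.*

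*Proof:* Sum the increments from the last quiet slot $t'\le t$. We have $K(t')\le K(t)$. Also $\sum_{t'\le\tau<t}\alpha(\tau)=\bar\alpha(t-t')+o(t)$, uniformly in $t'\le t$. ∎

## Appendix B: Proof of Theorem 1

*The network.* Let $n=N-2$ and $\eta=2^{-N}/10$. The routers are $0,1,\dots,n,z$, in this order, and router 0 is the source of all objects. For $0\le j<n$, the link $\{j,j+1\}$ has capacity

$$
\kappa_j=(2n)^{n-1-j}\kappa
$$

in each direction. We call these the *chain links*. The link $\{n,z\}$ has capacity 1. The integer $\kappa$ is chosen below and depends only on $N$. In formulas we put $\kappa_n=0$. Since $2n\ge4$,

$$
\kappa_{j-1}-\kappa_j\ \ge\ \kappa_j+\kappa_{j+1}\qquad(1\le j<n). \tag{4}
$$

*The requests.* Given $t_0$, define

$$
t_j=\frac{2\kappa_{j-1}}{\kappa_{j-1}+2\kappa_j-\kappa_{j+1}}\,t_{j-1}\quad(1\le j<n),\qquad P=2t_{n-1},\qquad M=2\kappa_0t_0 .
$$

Then $t_j/t_{j-1}\ge2/(1+1/n)$, so $t_0/t_{n-1}\le e\,2^{3-N}$.

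Time is divided into periods, each consisting of $P$ slots followed by a *gap* of $\eta P$ slots. In each of the first $t_0$ slots of a period, router 1 receives $2\kappa_0$ requests for that period's new object. Router $z$ receives one request every $2^N$ slots, and changes object after every $M$ requests. The load is therefore at most $t_0/t_{n-1}+2^{-N}\le2^{5-N}$.

*The trajectory of one burst.* For $1\le j\le n$, define a continuous function $x_j$ of the object's age, starting from zero, as follows.

* It rises at rate $\kappa_{j-1}-\kappa_j$ until $t_{j-1}$.
* It falls at rate $\kappa_{j-1}+\kappa_j$ until $t_j$.
* It falls at rate $\kappa_{j-1}-\kappa_j$ until it reaches zero, at an age $u_j$, and then stays zero.

For $j=n$ the last two rates coincide, and $x_n(u)=\kappa\min(u,P-u)$ on $[0,P]$.

For $j<n$, the definition of $t_j$ gives $x_j(t_j)=x_{j+1}(t_j)>0$. By (4), $x_j\ge x_{j+1}$ before $t_j$ and $x_j\le x_{j+1}$ afterwards. Hence $t_j<u_j\le u_{j+1}\le P$.

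These functions are generated by the following flows.

* Link $\{0,1\}$ carries $\kappa_0$ toward the source until $u_1$.
* For $j\ge1$, link $\{j,j+1\}$ carries $\kappa_j$ away from the source until $t_j$. It then carries $\kappa_j$ toward the source until $u_{j+1}$.
* For $j\ge0$, after $u_{j+1}$ link $\{j,j+1\}$ passes on whatever arrives from the next chain link. Both of its ends are then empty.

All breakpoints, and $\eta P$, are rational multiples of $t_0$. We take $t_0$ so that they are integers, and so large that $M\ge B$ and $\eta P\ge\beta$.

On each chain link, the flow is within capacity and never runs uphill. It equals the capacity whenever the differential is positive. Therefore

$$
f_e\le c_e\qquad\text{and}\qquad f_e\nabla_ex=c_e(\nabla_ex)^+ . \tag{5}
$$

*Most gaps contain a slot with small counts.* Apply Lemma 1 with the following reference trajectory. Every object requested at router 1 follows $x$, and all VIPs created at $z$ stay there.

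Each direction of $\{n,z\}$ contributes at most $M$ to (3). By (5), the chain links contribute $\sum_e(F_e-c_e)\theta_e\le0$.

Let $h(t)$ be the largest count of any object on routers $1,\dots,n$. Counts vanish at router 0, so $h(t)$ is at most the sum of $\theta_e$ over the chain. In a gap all $F_e$ are zero, so the chain links then contribute at most $-\kappa h(t)$. Summing over the first $I$ periods and using $\mathcal E\ge0$ gives

$$
\kappa\sum_{t\text{ in gaps}}h(t)\le3M\cdot2IP .
$$

Each gap has $\eta P$ slots. Hence all but at most $\eta I$ of these gaps contain a slot in which

$$
h(t)\le\bar h:=\frac{6M}{\kappa\eta^2}.
$$

*After such a slot, the next burst follows $x$.* Start a new reference trajectory at that slot, with $X=V$. Let the next object at router 1 follow $x$, and give all other objects zero flow.

On a chain link, $\theta_e^X\le(\nabla_ex)^++\bar h$. By (5), the link contributes at most $c_e\bar h$ to (3). The chain capacities sum to at most $3\kappa_0$. The new object reaches age $P$ within $2P$ slots, and until then

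$$
\mathcal E\le2P\,(3M+3\kappa_0\bar h).
$$

We have $M\le\kappa_0P$, and $\kappa_0/\kappa$ depends only on $N$. So every coordinate of $V-X$ is at most $C_N\sqrt\kappa\,P$ in absolute value, where $C_N$ depends only on $N$.

At ages in $[\eta P,(1-\eta)P]$, the new object $k$ therefore satisfies

$$
V_n^k-V_z^k\ \ge\ \kappa\eta P-2C_N\sqrt\kappa\,P\ \ge\ P ,
$$

once $\kappa$ is large enough in terms of $N$. In each such slot, (1) shows that link $(n,z)$ carries at least $1-\beta/P\ge1-\eta$ VIPs.

*Growth at $z$.* The lower long-term rate of VIPs entering $z$ over its link is at least

$$
\frac{(1-\eta)^2(1-2\eta)}{1+\eta}\ge1-5\eta .
$$

Requests add $2^{-N}=10\eta$ per slot, and at most one VIP leaves $z$ per slot. The backlog at $z$ thus grows at rate at least $5\eta=2^{-N-1}$. ∎

## Appendix C: Proof of Theorem 2

*Caches as edges.* Add a ground node $o$ at which all counts are zero. Represent each cache with $L_ar_a>0$ by an edge from $a$ to $o$ of capacity $r_a$. If there is no such cache, omit $o$. There are at most $N^2$ directed edges.

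Let $c_\Sigma$ be their total capacity, and let $\nu_e^k$ also denote the amounts removed by caches. Algorithm 1 has three properties on every edge $e$:

* It moves at most $Lc_e$ VIPs.
* Every object it moves has $\nabla_eV^k\ge0$.
* If $\theta_e\ge c_\Sigma$, it moves $c_e$ VIPs of an object attaining $\theta_e$.

*A hierarchy of clusters.* Put $G=48N^4L$. List the edges of a maximum-capacity spanning tree in decreasing order of capacity. Cut the list wherever consecutive capacities differ by a factor greater than $G$.

This gives blocks $1,\dots,J$. Let $c_j^+$ and $c_j^-$ be the largest and smallest capacities in block $j$. Let $m_j\le N$ be the number of edges in blocks $1,\dots,j$. With $m_0=0$ and $c_{J+1}^+=0$,

$$
c_j^+\le G^{\,m_j-m_{j-1}-1}c_j^-,\qquad c_{j+1}^+\le c_j^-/G. \tag{6}
$$

The *$j$-clusters* are the components formed by the tree edges in blocks $1,\dots,j$. The 0-clusters are single nodes. Since the tree has maximum capacity, every edge between different $(j-1)$-clusters has capacity at most $c_j^+$.

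For an object with source $s$, consider vectors indexed by the routers, $s$ and $o$. Let $\Pi_j$ be the orthogonal projection onto the vectors that are constant on each $j$-cluster and vanish at $s$ and $o$. Define

$$
y_j^k=(\Pi_{j-1}-\Pi_j)V^k,\qquad \sigma_j^k=\sqrt{\|y_j^k\|^2+H_j^2},\qquad \Phi_j=\sum_k(\sigma_j^k-H_j),
$$

where the constants $H_j>0$ are chosen below. Note that $V^k=\sum_jy_j^k$.

*The drift of one level.* Let $\alpha_j(t)$ count the requests in slot $t$ that enter outside the $(j-1)$-clusters of their source and of $o$. Other requests do not change $y_j^k$. Summing (2) over the routers outside these clusters, and then over sources, shows that $\alpha_j$ has average at most $\rho N^2Lc_j^+$.

The function $y\mapsto\sqrt{\|y\|^2+H^2}$ is 1-Lipschitz, and its Hessian has norm at most $1/H$. Hence

$$
\Phi_j(t+1)-\Phi_j(t)\le\alpha_j(t)-\sum_{e,k}\nu_e^k\frac{\nabla_ey_j^k}{\sigma_j^k}+\frac B{H_j}. \tag{7}
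$$

Edges inside a $(j-1)$-cluster have $\nabla_ey_j^k=0$. So in every slot

$$
\Phi_j(t+1)-\Phi_j(t)\le\alpha_j(t)+2N^2Lc_j^++B/H_j. \tag{8}
$$

Let $Y_j=\max_k\|y_j^k\|$ and $\sigma_j=\sqrt{Y_j^2+H_j^2}$, and put $\varepsilon_j=2\sum_{i<j}H_i$. We claim that if $Y_i\le H_i$ for all $i<j$, then

$$
\Phi_j(t+1)-\Phi_j(t)\le\alpha_j(t)-\frac{c_j^-}{2N^2}\frac{Y_j}{\sigma_j}+\frac{B(1+\varepsilon_j)}{H_j}. \tag{9}
$$

Since $\|y_j^k\|/\sigma_j^k\le Y_j/\sigma_j$, the edges between different $j$-clusters add at most $2N^2Lc_{j+1}^+Y_j/\sigma_j$ to (7).

On an edge inside a $j$-cluster, $|\nabla_ey_j^k-\nabla_eV^k|\le\varepsilon_j$. We may therefore replace $\nabla_ey_j^k$ by $\nabla_eV^k$ on these edges, at a cost of $B\varepsilon_j/H_j$. After this replacement all their terms in (7) are nonpositive. It remains to find one large term.

Take an object $k$ attaining $Y_j$. Some router has $|y_j^k|\ge Y_j/N$. On its $j$-cluster, either $y_j^k$ sums to zero, or the cluster contains $src(k)$ or $o$, where $y_j^k=0$. So $y_j^k$ varies by at least $Y_j/N$ along a tree path of at most $N$ edges in that cluster.

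Some edge $e$ of this path then has $|\nabla_eV^k|\ge Y_j/N^2-\varepsilon_j$. If this bound is positive, the higher end of $e$ is a router. By symmetry, the downhill direction of $e$ has capacity at least $c_j^-$. By the third property above, this edge contributes at most

$$
-c_j^-\big(Y_j/N^2-\varepsilon_j-c_\Sigma\big)^+/\sigma_j .
$$

Together with (6), this proves (9).

*Combining the levels.* Let $w_j=G^{-m_j}/c_j^-$ and $\Phi=\sum_jw_j\Phi_j$. By (6), $w_jc_j^+\le G^{-m_{j-1}-1}$. Choose $H_1,H_2,\dots$ in turn, so large that

$$
\sum_jw_j\frac{B(1+\varepsilon_j)}{H_j}\le \frac{G^{-N}}{12N^2}.
$$

Call a slot quiet if $Y_j\le H_j$ for all $j$. In any other slot, let $j$ be the first level with $Y_j>H_j$, so that $Y_j/\sigma_j\ge1/\sqrt2$. Use (9) for the levels up to $j$ and (8) for the rest. With $\alpha=\sum_iw_i\alpha_i$,

$$
\Phi(t+1)-\Phi(t)-\alpha(t)\le-\frac{G^{-m_j}}{3N^2}+4N^2L\,G^{-m_j-1}+\frac{G^{-N}}{12N^2}\le-\frac{G^{-N}}{6N^2}.
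$$

The average of $\alpha$ is at most $2\rho N^2L/G\le G^{-N}/(6N^2)$. In quiet slots, $\Phi\le K(t)\sum_jw_jH_j$. Lemma 2 gives $\Phi(t)\le B\,K(t)+o(t)$.

Finally, $\sum_aV_a^k\le\sqrt N\sum_j\sigma_j^k$. Hence $Q(t)\le B(\Phi(t)+K(t))\le C\lambda t/M+o(t)$. ∎

## Appendix D: Proof of Theorem 3

Let $\eta\in(0,1/2)$ be a small absolute constant, fixed at the end. Let $q$ be a large multiple of 96, and let $n\ge2q^2$ be a multiple of $200q$. For a large integer $p$, set

$$
d=\frac{5q^2}{96},\qquad R=\frac n4,\qquad S=pR^2,\qquad M=2S .
$$

An object born at a router has that router's host as its source. It receives two requests there in each of its first $S$ slots. We call it *active* for its first $3S/2$ slots.

In both constructions below, a router has at most one active object at a time, and objects are born at rate $q^2/(nS)$ at each router. Thus $\lambda=2q^2$, and the load is at most $2q^2/n$.

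*The reference trajectory.* Index the routers by their signed distance $i$ from the object's birthplace. For $y\ge0$, let $m(y)=\sum_i(y-|i|)^+$. This function equals $y^2$ at integers and is linear between them. At age $u$, let the object's profile be

$$
x_i=\begin{cases}
p\,(y-|i|)^+, & p\,m(y)=u, & 0\le u\le S,\\[2pt]
p\,(R-|i|)^+-2p\,(y-|i|)^+, & 2p\,m(y)=u-S, & S\le u\le 3S/2 .
\end{cases}
$$

At age $3S/2$ we have $y=R/2$ and $x_0=0$, and the total mass is $M/4$. The profile stays fixed from then on. At all times the reference therefore holds at least a quarter of the requests made so far.

While the object is active, it sends one VIP per slot to its host. Let $j=\lfloor y\rfloor$. For $0\le i<j$, it also sends $(j-i)/(2j+1)$ across each of the ring links $\{i,i+1\}$ and $\{-i,-i-1\}$. These flows run outward in the first phase and inward in the second. All breakpoints are integer ages, so the flows generate the profile exactly.

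Every ring differential of $x$ is at most $p$, and it equals $p$ wherever the object has flow. Thus a ring link contributes at most $(F_e-d)(\theta_e-p)$ to (3).

A host link with an active object has $F_e=c_e$ and contributes zero. Any other host link has $F_e=\theta_e^X=0$ and contributes at most zero. Hence

$$
\mathcal E(t+1)-\mathcal E(t)\le B+\sum_{\text{ring }e}|F_e-d|\,(\theta_e+p). \tag{10}
$$

As a function of position, the clockwise flow of one object is at most $1/2$ and has total variation at most 1. Its sum over the ring is $j(j+1)/(4j+2)$, which is within $1/4$ of $w(u):=\sqrt{m(y)}/4$. The function $w$ has total variation at most $R$, and

$$
\int_0^{3S/2}w(u)\,du=\frac{RS}6+\frac{RS}{24}=\frac{5RS}{24}. \tag{11}
$$

The same statements hold counterclockwise.

*Regular slots.* Call a slot *regular* if

1. $|F_e-d|\le\eta d$ on every ring link, and
2. every arc of $n/200$ routers receives at most $d/2$ requests.

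For part (a), let a generation of $q$ objects be born every $S/q$ slots, at equally spaced routers. Shift the pattern by one router in each generation. A router is reused only after $n/q\ge2q$ generations, when its previous object is no longer active.

By the variation bound in position, a generation of age $u$ puts flow $(q/n)(w(u)\pm1/4)\pm1$ on each ring link. After an initial transient there are $3q/2$ active generations, with ages spaced by $S/q$. Comparing their sum with the integral (11) gives

$$
F_e=\frac qn\cdot\frac qS\cdot\frac{5RS}{24}\pm2q=d\pm2q .
$$

An arc receives at most $2q(q/200+1)$ requests in a slot. If $q$ is a sufficiently large constant, all slots after the transient are regular.

For part (b), let each router without an active object start one with a fixed probability in each slot, independently of the other routers. Choose this probability to give birth rate $q^2/(nS)$. Each router is then a finite aperiodic Markov chain.

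In equilibrium, $F_e$ is a sum of $n$ independent variables in $[0,1/2]$. By (11), its mean is $d\pm2q^2/n$. The number of requests in an arc is a sum of independent variables in $\{0,2\}$, with mean $q^2/100<d/4$.

By Chernoff bounds, a slot is irregular with probability $O(n)\exp(-\Omega(\eta^2q^2))$. Take $n=200q\lceil\exp(\gamma q^2)\rceil$ with $\gamma>0$ a small constant, and let $q$ be large. Then $q^2=O(\log n)$, and every sufficiently late slot is irregular with probability at most $n^{-5}$.

*The tracking error.* Let $\Theta=\sum_{\text{ring }e}\theta_e$ and $\mathcal W=\frac12\|V\|^2$. By (1),

$$
\mathcal W(t+1)-\mathcal W(t)\le B+\sum_{a,k}A_a^kV_a^k-d\,\Theta .
$$

Consider the clockwise arc of $n/200$ routers that starts at $a$. Some router on it holds at most $200M/n$ VIPs of object $k$. Hence $V_a^k$ is at most $200M/n$ plus the sum of $\theta_e$ along the arc.

In a regular slot there are at most $100d$ requests in all, and each link lies on the arcs of at most $d/2$ of them. Therefore

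$$
\mathcal W(t+1)-\mathcal W(t)\le B+2\cdot10^4\,dM/n-d\,\Theta/2 .
$$

Since $2np=16M/n$, in a regular slot (10) gives

$$
\mathcal E(t+1)-\mathcal E(t)\le B+\eta d\,(\Theta+16M/n).
$$

The terms in $\Theta$ cancel in $\mathcal E+2\eta\mathcal W$. This quantity increases by at most $2B+C_1\eta dM/n$ in a regular slot, where $C_1$ is absolute. In any slot it increases by at most $2B+6n^2M$, because $F_e,d\le n$ and $\theta_e,p\le M$.

We may assume $\eta d\ge1$. For $M$ large, in both parts we obtain

$$
\mathbb E[\mathcal E(t)]\le C_2\,\eta dMt/n+O(1),
$$

where $C_2$ is absolute. In part (a) this holds on every sample path.

The vector $V(t)-X(t)$ has at most $nK(t)$ nonzero entries. By the Cauchy–Schwarz inequality and $d\le\lambda$,

$$
\mathbb E\sum_{a,k}|V_a^k-X_a^k|\le\sqrt{2n\,\mathbb E[K(t)]\,\mathbb E[\mathcal E(t)]}\le\big(\sqrt{2C_2\eta}+o(1)\big)\lambda t .
$$

Fix $\eta$ so that $\sqrt{2C_2\eta}\le1/20$. The reference holds at least a quarter of all requests, so $\mathbb E[Q(t)]\ge(1/5-o(1))\lambda t$. In part (a) the same bound holds without expectations. ∎

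## Appendix E: Proof of Theorem 4

Summing (2) gives $\lambda\le\rho N\Delta$, which is the second inequality. Put $\xi=512\lambda/c_{\min}$. We show that the loss is at most $7\xi$, and we may assume $\xi\le1$.

Let $n$ be the number of routers, and define

$$
h=\frac{\xi M}{n},\qquad \varphi(v)=v-h\ln(1+v/h),\qquad \Phi=\sum_{a,k}\varphi(V_a^k).
$$

Then $\varphi'(v)=v/(v+h)\in[0,1]$ and $\varphi''\le1/h$. Also $(v-h)/2\le\varphi(v)\le v$.

*The drift.* Let $W_a=\max_kV_a^k$ and $U_a=W_a+h$. Give each undirected link $\{a,b\}$ the length

$$
\ell_{ab}=\frac{\theta_{ab}+\theta_{ba}}{U_aU_b},
$$

and let $\ell$ be the total length of all links. The object chosen on link $(a,b)$ satisfies

$$
\varphi'(V_a^k)-\varphi'(V_b^k)=\frac{h\,\theta_{ab}}{(V_a^k+h)(V_b^k+h)}\ge\frac{h\,\theta_{ab}}{U_aU_b}.
$$

The link is filled unless $\theta_{ab}\le\sum_ec_e$. Caching can only decrease $\Phi$. So, if $\alpha(t)$ is the number of requests in slot $t$,

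$$
\Phi(t+1)-\Phi(t)\le\alpha(t)-c_{\min}\,h\ell+B/h. \tag{12}
$$

Call a slot quiet if all counts are at most $3h$. We claim that $h\ell\ge\xi/256$ in every other slot.

*A bound on the total length.* For adjacent routers, $|W_a-W_b|\le\theta_{ab}+\theta_{ba}$. Hence

$$
\ell_{ab}\ge|1/U_a-1/U_b|. \tag{13}
$$

Suppose first that some router has $W_a<h$. Since the slot is not quiet, another router has $W_b>3h$. Then (13) gives $\ell\ge1/(4h)$, and the claim holds.

Assume now that $W_a\ge h$ at every router, so that $U_a\le2W_a$. For each router $a$, fix an object $k(a)$ attaining $W_a$. Call a node *low for $a$* if it is a router or $src(k(a))$, and holds at most $W_a/2$ VIPs of $k(a)$.

Every walk through routers from $a$ to a node that is low for $a$ has length at least $1/(32W_a)$. There are two cases.

* If the walk meets a router with $U\ge2U_a$, then (13) gives length at least $1/(2U_a)$.
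* Otherwise its differentials sum to at least $W_a/2$, so its length is at least $(W_a/2)/(4U_a^2)\ge1/(32W_a)$.

Suppose no router is low for some $a$. Then $nW_a/2\le M$, and a path from $a$ to $src(k(a))$ gives $\ell\ge n/(64M)$.

Otherwise, order the routers cyclically by their first visits in a depth-first tour of a spanning tree of the routers. From a router $a$, jump to the next router in this order that is low for $a$.

If the jump advances $j$ places, then $j$ routers each hold more than $W_a/2$ VIPs of $k(a)$. So $jW_a/2\le M$, and the corresponding part of the tour has length at least $j/(64M)$.

Repeat the jumps until they have advanced at least $n$ places in total. They advance fewer than $2n$ places, so each link is traversed at most four times. Thus $\ell\ge n/(256M)$, which proves the claim.

*Conclusion.* In a slot that is not quiet, (12) gives

$$
\Phi(t+1)-\Phi(t)\le\alpha(t)-2\lambda+B/h\le\alpha(t)-\lambda
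$$

for all large $M$. In quiet slots, $\Phi\le3hnK(t)$. By Lemma 2,

$$
Q(t)\le2\Phi(t)+hnK(t)\le7hnK(t)+o(t)=7\xi\lambda t+o(t). \qquad ∎
$$
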